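# On the failure of the BFGS method for smooth convex problems with unbounded solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods with Armijo searches solve every continuously differentiable convex problem that has a solution. For the BFGS method, Powell's theorem gives convergence to the optimal value when a level set is bounded. We show that this hypothesis cannot be replaced by existence of solutions. For every dimension $n\ge2$ and every positive definite initial matrix, we construct a convex $C^\infty$ function, with globally Lipschitz gradient and with minimizers, on which the BFGS method with unit stepsizes fails from an open set of starting points: the gradients tend to zero, but the functional values converge to a number larger than the minimum. All the steps satisfy the strong Wolfe conditions, with any Armijo constant up to $3/4$ and any curvature constant fixed in advance. A second example, in two variables, gives the same failure with exact searches for the BFGS, DFP, limited memory BFGS, Hestenes–Stiefel and Polak–Ribière methods.

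**Key words:** BFGS method, convex optimization, Wolfe conditions, counterexample.

## 1 Introduction

### 1.1 The problem

Consider the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
with $f$ convex and smooth, and suppose only that it has solutions. We ask whether the BFGS method, with its usual linesearch, drives $f(x^k)$ to the optimal value. The answer is negative, even in the class $\mathcal F_n$ of convex $C^\infty$ functions on $\mathbb R^n$ which attain the minimum value $0$ and whose derivatives of each positive order are bounded. Note that functions in $\mathcal F_n$ have globally Lipschitz gradients.

### 1.2 Gradient methods

For the steepest descent method with Armijo backtracking, convexity makes assumptions on the level sets unnecessary: if (1) has solutions, the iterates converge to one of them [3], [10]. Iusem [9] proved the same for the projected gradient method. He also observed that his theorem covers, under a monotone search, the safeguarded spectral stepsize, which is a scalar secant approximation of the inverse Hessian. This raises the question of what survives when the scalar is replaced by the secant matrix of a quasi-Newton method.

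### 1.3 The BFGS method

We write $g^k=\nabla f(x^k)$, $s^k=x^{k+1}-x^k$ and $y^k=g^{k+1}-g^k$. The method is the following.

**Initialization:** Choose $x^0\in\mathbb R^n$ and a symmetric positive definite matrix $H_0$.

**Iterative step:** Stop if $g^k=0$. Otherwise choose $\beta_k>0$ and set
$$x^{k+1}=x^k-\beta_kH_kg^k, \tag{2}$$
$$H_{k+1}=V_kH_kV_k^T+\frac{s^k(s^k)^T}{\langle s^k,y^k\rangle},\qquad V_k=I-\frac{s^k(y^k)^T}{\langle s^k,y^k\rangle}. \tag{3}$$

Given $0<\sigma<\gamma<1$, the strong Wolfe conditions are
$$f(x^{k+1})\le f(x^k)+\sigma\langle g^k,s^k\rangle, \tag{4}$$
$$|\langle g^{k+1},s^k\rangle|\le\gamma\,|\langle g^k,s^k\rangle|. \tag{5}$$
We deal with two kinds of stepsize rules.

i) *Unit step first:* any rule which returns $\beta_k=1$ whenever this value satisfies (4)–(5). This is the standard recommendation for quasi-Newton methods [13]. It includes weak and strong Wolfe searches, and Armijo backtracking, with first trial $1$.

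ii) *Exact search:* $\beta_k$ minimizes $f$ along the search direction.

The basic positive result is the following.

**Powell's theorem** [15]. *Let $f$ be convex and twice continuously differentiable, with $\{x:f(x)\le f(x^0)\}$ bounded. If the steps of (2)–(3) satisfy (4)–(5) with $\sigma<1/2$, then the method stops at a solution or $f(x^k)$ converges to the optimal value.*

The weak Wolfe conditions suffice for this theorem. Exact searches are treated in [14], and other members of the Broyden class in [4], also with a bounded level set.

The known examples of failure of the BFGS method give up either convexity or smoothness. Nonconvex examples were found by Powell [16], Dai [5], [6] and Mascarenhas [12]; see also Diao [7]. Xie [18] has recently obtained failure on convex polyhedral functions. Nonconvergence of the DFP update under inexact searches is studied in [11]. For smooth convex functions, Bolte and Pauwels [2] show that the iterates of steepest descent with exact searches need not converge, but there the functional values do tend to the minimum. It is also known that, with unbounded level sets, a sequence with vanishing gradients need not be minimizing [1], [17]. We are not aware of a published result deciding whether the BFGS method can generate such a sequence.

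We prove that it can, for suitable objectives in $\mathcal F_n$ which depend on $H_0$. Theorem 1, in Section 3, deals with option (i), for $n\ge2$, $\sigma\le3/4$ and any prescribed $\gamma$. As a consequence, even for bounded level sets, the method has no rate of convergence in terms of the Lipschitz constant of the gradient and the initial distance to a solution (Corollary 1). Theorem 2, in Section 4, deals with option (ii) in the plane, for a class of methods which contains all positive definite secant methods. Its exact steps also satisfy (4)–(5) for $\sigma\le 3/4$.

We borrow from [16], [5], [12], [6] the plan of prescribing steps and gradients which repeat up to a linear map, and fitting an objective afterwards. Unit steps which are also exact appear in [6]. Two further ingredients are needed here. The first is an orbit, repeating up to a shear, which is compatible with convexity and along which the objective decreases at a constant rate. The second is a way of steering the recursion (3) near this orbit, so that the total decrease becomes finite while the tangent planes of the objective sink to $-\infty$ at every fixed point. This leaves room for minimizers far below the values reached by the method.

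## 2 Preliminaries

We collect here some standard properties of (3), and an interpolation device. By a *unit run* we mean a finite or infinite sequence of pairs $(g^k,H_k)$, with $H_k$ symmetric positive definite, such that $s^k:=-H_kg^k$ and $y^k:=g^{k+1}-g^k$ satisfy $\langle s^k,y^k\rangle>0$ and (3). No objective function is involved in this notion. We use throughout the notation
$$\delta_k=-\langle g^k,s^k\rangle,\qquad u_k=-\langle g^{k+1},s^k\rangle .$$

**Proposition 1.** *Let $(g^k,H_k)$ be a unit run.*

i) *If $L$ is invertible and $\kappa,\nu>0$, then $(\kappa L^{-T}g^k,\ (\nu/\kappa)LH_kL^T)$ is a unit run, with steps $\nu Ls^k$.*

ii) *If $n=2$, then*
$$\det H_{k+1}=\frac{\delta_k}{\delta_k-u_k}\det H_k,\qquad -\langle g^k,s^{k+1}\rangle=\delta_{k+1}+u_k, \tag{6}$$
$$\det H_{k+1}\cdot\det(g^k,g^{k+1})^2=(\delta_k-u_k)\delta_{k+1}-u_k^2. \tag{7}$$

**Proof.** Item (i) follows by substitution in (3). For (ii), note that $\langle s^k,y^k\rangle=\delta_k-u_k$ and $\langle s^k,H_k^{-1}s^k\rangle=\delta_k$. The first identity in (6) is then the usual determinant formula for the BFGS update [13]. Since $H_{k+1}y^k=s^k$, we have $\langle y^k,s^{k+1}\rangle=-\langle s^k,g^{k+1}\rangle=u_k$, which is the second one. Both sides of (7) equal the Gram determinant of $y^k,g^{k+1}$ for the inner product defined by $H_{k+1}$. ∎

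Given points $x^k$, vectors $g^k$ and numbers $f_k$, put
$$D(i,j)=f_j-f_i-\langle g^i,x^j-x^i\rangle. \tag{8}$$
These quantities are nonnegative when the data come from a convex function. The next result is a converse, obtained in the familiar way, by smoothing a maximum.

**Proposition 2.** *Let $x^k,g^k\in\mathbb R^2$ and $f_k\ge1$ $(k\ge0)$, let $q^k$ be unit vectors, and let $r\in(0,1]$. Assume that*

a) *$4r\|g^i\|\le1$ for all $i$, and $D(i,j)\ge4r(\|g^i\|+\|g^j\|)$ for $i\ne j$;*

b) *the second coordinate of each $g^i$ is negative, and $\lim_{i\to\infty}D(i,0)=\infty$;*

c) *$\inf_{j\ne i}D(i,j)/(2+\|x^j-x^i\|)>0$ for each $i$.*

*Then there exist numbers $\bar\theta_k>0$ and a smooth, even, strictly convex $\psi:\mathbb R\to\mathbb R$, with $\psi(0)=0$, such that for every choice of $\theta_k\in[0,\bar\theta_k]$ some $f\in\mathcal F_2$ satisfies, for all $k$,*
$$f(x^k+w)=f_k+\langle g^k,w\rangle+\theta_k\psi(\langle q^k,w\rangle)\qquad(\|w\|\le r). \tag{9}$$

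**Proof.** Let $\ell_i(x)=f_i+\langle g^i,x-x^i\rangle$. By (b), $\ell_i(x^0)=f_0-D(i,0)\to-\infty$, and each $\ell_i$ has negative slope in the direction $(0,1)$. Hence, for large $R$, the point $x^*=x^0+(0,R)$ satisfies $\ell_i(x^*)\le-2$ for all $i$. By (c), we can choose $\bar\theta_i>0$ such that
$$\bar\theta_i\le r\|g^i\|,\qquad \bar\theta_i(2+\|x^*-x^i\|)\le1,\qquad \bar\theta_i(2+\|x^j-x^i\|)\le\tfrac14D(i,j)\quad(j\neq i).$$

Let $\chi\ge0$ be a radial $C^\infty$ function with integral $1$, supported in the ball of radius $r$. Put
$$\psi_0(t)=\sqrt{1+t^2}-\int\sqrt{1+w_1^2}\,\chi(w)\,dw,\qquad \psi(t)=\int\psi_0(t-w_1)\chi(w)\,dw .$$
Then $-1\le\psi_0(t)\le|t|$, and $\psi$ has the stated properties. Define
$$\varphi_i(x)=\ell_i(x)+\theta_i\psi_0(\langle q^i,x-x^i\rangle),\qquad F=\max\{0,\ \sup_i\varphi_i\}.$$

If $\|x-x^*\|\le2r$, then $\varphi_i(x)\le-2+\frac12+1<0$ for all $i$, so that $F(x)=0$. The $\varphi_i$ are convex and have a common Lipschitz constant. Thus $F$ is finite, convex and Lipschitz continuous.

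If $\|x-x^j\|\le2r$ and $i\ne j$, then (a) gives $\ell_j(x)-\ell_i(x)\ge D(i,j)/2$ and $\theta_j\le D(i,j)/4$. Therefore
$$\varphi_j(x)-\varphi_i(x)\ge\tfrac12D(i,j)-\theta_j-\theta_i(2+\|x^j-x^i\|)\ge0 .$$
Also $\varphi_j(x)\ge1-\frac12-\frac14>0$. Hence $F=\varphi_j$ on this ball.

Take $f=F*\chi$. This function is convex, nonnegative and $C^\infty$, and $f(x^*)=0$. Its derivatives of each positive order are bounded because $F$ is Lipschitz continuous. Finally, (9) follows from the radial symmetry of $\chi$. ∎

## 3 Failure with unit stepsizes

### 3.1 A model orbit

Let $\omega=\sqrt3$. We define sequences indexed by $k\in\mathbb Z$ through the table below. We require that $\bar p_{k+3}=\bar p_k+\omega$, and that the other sequences have period $3$.

| $k$ | $\bar p_k$ | $\bar e_k$ | $\bar\tau_k$ | $\bar\delta_k$ | $\Delta_k$ |
|---|---|---|---|---|---|
| 0 | $0$ | $3+\omega$ | $4$ | $8\omega$ | $11$ |
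| 1 | $\omega-1$ | $1+\omega$ | $10-6\omega$ | $8\omega-12$ | $1.8$ |
| 2 | $-1$ | $1$ | $3-\omega$ | $2\omega$ | $3.4$ |

The gradients, steps and matrices of the model are
$$\bar g^k=\bar e_k(\bar p_k,-1),\qquad \bar s^k=\bar\tau_k(1,\bar p_{k+1}),\qquad 
\bar H_k=\frac{\bar s^{k-1}(\bar s^{k-1})^T}{\bar\delta_{k-1}}+\frac{\bar s^k(\bar s^k)^T}{\bar\delta_k}, \tag{10}$$
and $\Delta_k$ will be the decrease of the objective at step $k$. With the shear $A(x_1,x_2)=(x_1,\ \omega x_1+x_2)$ we have
$$\bar g^{k+3}=A^{-T}\bar g^k,\qquad \bar s^{k+3}=A\bar s^k,\qquad \bar H_{k+3}=A\bar H_kA^T. \tag{11}$$
We also write
$$N(i,l)=-\langle\bar g^i,\bar s^l\rangle=\bar e_i\bar\tau_l(\bar p_{l+1}-\bar p_i), \tag{12}$$
so that $N(i+3,l+3)=N(i,l)$.

**Proposition 3.** *The sequence $(\bar g^k,\bar H_k)$ is a unit run with steps $\bar s^k$, for which $\delta_k=\bar\delta_k$ and $u_k=0$.*

**Proof.** Substitution of the table in (12) gives, for $k=0,1,2$ and hence for all $k$,
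$$N(k+1,k)=0,\quad N(k,k)=\bar\delta_k,\quad N(k,k+1)=\bar\delta_{k+1},\quad N(k+1,k-1)^2=\bar\delta_{k-1}\bar\delta_{k+1}. \tag{13}$$
For the last identity, the values of $N(k+1,k-1)$ are $2\omega-6$, $4\omega$ and $12-4\omega$.

The matrix $\bar H_k$ is positive definite because the $\bar\delta_k$ are positive and $\bar p_k\ne\bar p_{k+1}$. Let $\bar y^k=\bar g^{k+1}-\bar g^k$. By (13),
$$\bar H_k\bar g^k=-\bar s^k,\qquad\langle\bar y^k,\bar s^k\rangle=\bar\delta_k,\qquad\langle\bar y^k,\bar s^{k+1}\rangle=0 .$$
The matrix $V_k$ in (3) annihilates $\bar s^k$, and its range is orthogonal to $\bar y^k$. Since we are in the plane, $V_k\bar s^{k-1}=c\,\bar s^{k+1}$ for some $c$. Taking the inner product with $\bar g^{k+1}$, we obtain $c=N(k+1,k-1)/\bar\delta_{k+1}$, so that $c^2/\bar\delta_{k-1}=1/\bar\delta_{k+1}$. Thus (3) transforms $\bar H_k$ into $\bar H_{k+1}$. ∎

Next we check that the model is strictly compatible with convexity. Let $\bar D(i,j)$ be the quantity (8) for the gradients $\bar g^k$, the steps $\bar s^k$ and the decreases $\Delta_k$. It is determined, for all $i,j\in\mathbb Z$, by
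$$\bar D(i,i)=0,\qquad \bar D(i,j+1)-\bar D(i,j)=N(i,j)-\Delta_j. \tag{14}$$

**Proposition 4.** *$\bar D(i,j)>0.05$ whenever $i\ne j$.*

**Proof.** By periodicity we may take $i\in\{0,1,2\}$. From (12) and (14) we get the following values of $\bar D(i,i+l)$, rounded to two decimals.

| $i\backslash l$ | −5 | −4 | −3 | −2 | −1 | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| 0 | 37.36 | 43.85 | 30.06 | 0.13 | 3.40 | 0 | 2.86 | 2.91 | 9.91 | 45.55 | 42.39 |
| 1 | 56.89 | 44.95 | 15.02 | 16.94 | 11.00 | 0 | 0.06 | 0.12 | 8.05 | 6.25 | 12.31 |
| 2 | 20.12 | 9.12 | 8.00 | 5.87 | 1.80 | 0 | 0.06 | 2.92 | 0.44 | 2.70 | 12.49 |

The five nonzero entries smaller than $1$ are exactly $4\omega-6.8$, $8\omega-13.8$, $10\omega-17.2$, $2\omega-3.4$ and $20\omega-34.2$. They exceed $0.05$ because $\omega>1.732$.

By (12) and (14),
$$\bar D(i,j+6)-2\bar D(i,j+3)+\bar D(i,j)=\omega\bar e_i(\bar\tau_0+\bar\tau_1+\bar\tau_2)=\omega\bar e_i(17-7\omega)>0 .$$
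So $\bar D(i,\cdot)$ is convex on each residue class modulo $3$. The table shows that $\bar D(i,i+l+3)>\bar D(i,i+l)$ and $\bar D(i,i-l-3)>\bar D(i,i-l)$ for $l=0,1,2$. Hence, in each residue class, the values keep increasing beyond both ends of the table. ∎

### 3.2 Slowing down the model

We now let the gradients shrink and the steps grow. Given an integer $M\ge2$ and $\eta\in(0,1/2]$, put $t_k=M+\lfloor k/3\rfloor$. We call $(g^k,s^k)_{k\ge0}$ an *$(M,\eta)$-sequence* if
$$g^k=t_k^{-5/2}e_k(p_k,-1),\qquad s^k=t_k\tau_k(1,z_k), \tag{15}$$
where each of $|e_k-\bar e_k|$, $|p_k-\bar p_k|$, $|\tau_k-\bar\tau_k|$ and $|z_k-\bar p_{k+1}|$ is at most $\eta$. To such a sequence we attach the points and values
$$x^k=\sum_{l<k}s^l,\qquad f_k=1+\sum_{l\ge k}t_l^{-3/2}\Delta_l. \tag{16}$$
Directly from (15),
$$\|g^k\|\le20\,t_k^{-3/2},\qquad\|s^k\|\le20\,t_k^2. \tag{17}$$
From now on $r=10^{-4}$.

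**Proposition 5.** *There exist $M_0$ and $\eta_0>0$ such that every $(M,\eta)$-sequence with $M\ge M_0$ and $\eta\le\eta_0$ has the following properties.*

i) *The data (15)–(16) satisfy hypotheses (a)–(c) of Proposition 2.*

ii) *For all $k$ and all $w,w'$ of norm at most $r$,*
$$\big(f_k+\langle g^k,w\rangle\big)-\big(f_{k+1}+\langle g^{k+1},w'\rangle\big)\ \ge\ -\tfrac34\langle g^k,s^k+w'-w\rangle\ >\ 0 .$$

iii) *$|\langle g^{k+1},s^k\rangle|\le60\eta\,|\langle g^k,s^k\rangle|$ for all $k$.*

**Proof.** We use repeatedly the formula
$$-\langle g^i,s^l\rangle=t_i^{-5/2}\,t_l\,e_i\tau_l(z_l-p_i). \tag{18}$$

i) We claim that
$$D(i,j)\ge0.04\,\min\{t_i,t_j\}^{-3/2}\qquad(i\ne j). \tag{19}$$

Suppose first that $|i-j|\le122$. Up to a common sign, $t_i^{3/2}D(i,j)$ is a sum of at most $122$ terms
$$(t_l/t_i)\,e_i\tau_l(z_l-p_i)-(t_i/t_l)^{3/2}\Delta_l,\qquad |l-i|\le122 .$$
As $M\to\infty$ and $\eta\to0$, these terms tend to $N(i,l)-\Delta_l$, and $t_j/t_i\to1$, uniformly in the indices. So $t_i^{3/2}D(i,j)-\bar D(i,j)\to0$ uniformly, and Proposition 4 gives (19) in this range, for suitable $M_0$ and $\eta_0$.

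For distant indices we group the steps in threes. Over a period, the sum of the $\bar\tau_l$ exceeds $4.8$ and the sum of their absolute values is less than $5.7$. We may therefore assume that, for all $m$,
$$\sum_{l=m}^{m+2}(t_l/t_m)\tau_l\ge4,\qquad\sum_{l=m}^{m+2}(t_l/t_m)|\tau_l|\le6 .$$
For $m\le l\le m+2$ we have $|z_l-p_i-\omega(m-i)/3|\le6$. Since $e_i\ge1/2$, it follows from (18) that, for $|m-i|\ge120$,
$$\frac{-\langle g^i,x^{m+3}-x^m\rangle}{m-i}\ \ge\ t_i^{-5/2}t_m\,e_i\Big(\frac{4\omega}3-\frac{36}{120}\Big)\ \ge\ t_i^{-5/2}t_m .$$
Moreover, $t_m^{-3/2}\le f_m-f_{m+3}\le17\,t_m^{-3/2}$, and $t_m^{-3/2}\le t_i^{-5/2}t_m$ when $m\ge i$. In view of (8),
$$D(i,m+3)\ge D(i,m)+t_i^{-5/2}t_m(m-i-17)\qquad(m\ge i+120), \tag{20}$$
$$D(i,m)\ge D(i,m+3)+t_m^{-3/2}+t_i^{-5/2}t_m(i-m)\qquad(0\le m\le i-120). \tag{21}$$
Starting from the range $|i-j|\le122$, upward induction with (20) and downward induction with (21) establish (19).

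Hypothesis (a) follows from (17) and (19), because $160r<0.04$.

For (b), the sign condition is clear from (15). We add (21) over the multiples $m$ of $3$ in $[0,i-120]$, and use $t_m\ge m/3$ and $D\ge0$. This gives $D(i,0)\ge c\,i^3t_i^{-5/2}$ for some $c>0$ and all large $i$, so that $D(i,0)\to\infty$.

For (c), fix $i$. Adding (20) along each residue class, we get $D(i,j)\ge c_i\,j^3$ for some $c_i>0$ and all large $j$. On the other hand, $\|x^j-x^i\|=O(j^3)$ by (17). The remaining finitely many indices $j$ are covered by (19).

ii) By (18), after decreasing $\eta_0$ we have $|t_k^{3/2}\delta_k-\bar\delta_k|\le0.1$. Multiply the inequalities in (ii) by $t_k^{3/2}$ and use (17). The left member is then at least $\Delta_k-40r$, and the middle one differs from $\frac34\bar\delta_k$ by at most $\frac34(0.1+40r)$. The result follows because $\Delta_k-\frac34\bar\delta_k>0.4$ and $\bar\delta_k>1.8$.

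iii) We have $e_{k+1}\le6$, $|\tau_k|\le5$ and $|z_k-p_{k+1}|\le2\eta$. So (18) gives $|\langle g^{k+1},s^k\rangle|\le60\eta\,t_k^{-3/2}$, while $\delta_k\ge t_k^{-3/2}$ by the estimate in (ii). ∎

### 3.3 Steering the update

It remains to find an $(M,\eta)$-sequence which obeys (3) exactly. The next result says that, over one period, the gradient and the matrix can be rescaled independently.

**Proposition 6.** *For $(\lambda,\mu)$ near $(1,1)$ there is a unit run $(\hat g^k,\hat H_k)_{0\le k\le3}$, depending continuously on $(\lambda,\mu)$ and equal to the model at $(1,1)$, such that*
$$(\hat g^0,\hat H_0)=(\bar g^0,\bar H_0),\qquad(\hat g^3,\hat H_3)=(\lambda\bar g^3,\mu\bar H_3).$$

**Proof.** We omit the hats and, in this proof only, write $g^k=e_k(p_k,-1)$ and $s^k=\tau_k(1,z_k)$. Fix $(g^0,H_0)=(\bar g^0,\bar H_0)$, $p_1=\bar p_1$ and $g^3=\lambda\bar g^3$, and regard $(e_1,e_2,p_2)$ as unknowns. Near the values of the model, (3) generates a unit run which depends smoothly on $(e_1,e_2,p_2,\lambda)$. We must solve $H_3=\mu\bar H_3$. The symmetric $2\times2$ matrices form a space of dimension $3$. By the implicit function theorem, it suffices to prove that the derivative of $H_3$ with respect to $(e_1,e_2,p_2)$ is injective at the model.

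Let a dot denote differentiation at the model along a direction for which $\dot H_3=0$. Put
$$a_k=\dot e_k/\bar e_k,\qquad b_k=\dot\delta_k/\bar\delta_k,\qquad v_k=\dot u_k/\bar\delta_k,\qquad h_k=(\log\det H_k)^{\textstyle\cdot}.$$
The derivatives of $g^k$, $H_k$ and $s^k$ vanish for $k=0$ and $k=3$. Hence $a_k=b_k=h_k=\dot p_k=\dot z_k=0$ for these two indices. Also $\dot p_1=0$.

The definitions and the second identity in (6) give
$$\frac{u_k}{\delta_k}=\frac{e_{k+1}(z_k-p_{k+1})}{e_k(z_k-p_k)},\qquad
\frac{e_k(z_{k+1}-p_k)}{e_{k+1}(z_{k+1}-p_{k+1})}=1+\frac{u_k}{\delta_{k+1}},$$
and $\det(g^k,g^{k+1})=e_ke_{k+1}(p_{k+1}-p_k)$. We differentiate the two displayed relations, the first identity in (6), and (7), recalling that $u_k=0$ and $z_k=\bar p_{k+1}$ in the model. For $k=0,1,2$ we obtain
$$v_k=\frac{\bar e_{k+1}(\dot z_k-\dot p_{k+1})}{\bar e_k(\bar p_{k+1}-\bar p_k)},\qquad h_{k+1}=h_k+v_k, \tag{22}$$
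$$a_k-a_{k+1}+\frac{\dot z_{k+1}-\dot p_k}{\bar p_{k+2}-\bar p_k}-\frac{\dot z_{k+1}-\dot p_{k+1}}{\bar p_{k+2}-\bar p_{k+1}}=\frac{\bar\delta_k}{\bar\delta_{k+1}}v_k, \tag{23}$$
$$h_{k+1}+2\Big(a_k+a_{k+1}+\frac{\dot p_{k+1}-\dot p_k}{\bar p_{k+1}-\bar p_k}\Big)=b_k+b_{k+1}-v_k. \tag{24}$$

Write $v=v_1$. By (22), $v_0=h_1=0$, $h_2=v$, $v_2=-v$, and
$$\dot z_1=\dot p_2-(3+\omega)v,\qquad\dot z_2=-v/\omega .$$
The three equations (24) read
$$b_1=2a_1,\qquad b_2=2v+2a_2-\frac{2\dot p_2}{\omega},\qquad 2a_2-\frac{2\dot p_2}{1+\omega}=b_2+v .$$
They give $\dot p_2=\frac32(3+\omega)v$, and hence $\dot z_1=\frac12(3+\omega)v$. Now (23) with $k=0$ and $k=2$ yields
$$a_1=\Big(\frac1\omega-1\Big)\dot z_1=-v,\qquad a_2=\frac{\dot p_2}{2\omega}-\frac v4=\frac{3\omega+2}4\,v .$$
Finally, (23) with $k=1$ is
$$a_1-a_2+\frac{\omega\dot z_2+\dot p_2}{1+\omega}=(4-2\omega)v,$$
that is, $(\omega/4-1)v=(4-2\omega)v$. Since $9\omega\ne20$, we get $v=0$. Therefore $a_1=a_2=\dot p_2=0$, as required. ∎

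We can now prove the main result.

**Theorem 1.** *Let $n\ge2$, let $H_0$ be a symmetric positive definite $n\times n$ matrix, and let $\varepsilon\in(0,1)$. There exist $f\in\mathcal F_n$ and a nonempty open set $U\subset\mathbb R^n$ such that, for every $x^0\in U$, the method (2)–(3) with $\beta_k=1$ for all $k$ generates an infinite sequence with the following properties.*

i) *Every step satisfies (4) for all $\sigma\le3/4$, and (5) for all $\gamma\ge\varepsilon$.*

ii) *$f(x^0)<1+\varepsilon$ and $f(x^k)$ decreases to $1$, whereas $\min f=0$.*

iii) *$\nabla f(x^k)\to0$ and $\|x^k\|\to\infty$.*

*In particular, for such $\sigma$ and $\gamma$, the BFGS method with any stepsize rule of option (i) generates this sequence and fails to minimize $f$.*

**Proof.** We first work in the plane, with a particular initial matrix. Fix $\eta\le\min\{\eta_0,\varepsilon/60\}$. For $m\ge0$ let
$$\lambda_m=\Big(1+\frac1{M+m}\Big)^{-5/2},\qquad\mu_m=\Big(1+\frac1{M+m}\Big)^{7/2}.$$
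For large $M$, Proposition 6 applies to every pair $(\lambda_m,\mu_m)$. Call the resulting run $(\hat g^{m,l},\hat H_{m,l})_{0\le l\le3}$, with steps $\hat s^{m,l}$, and set
$$g^{3m+l}=(M+m)^{-5/2}(A^{-T})^m\hat g^{m,l},\qquad H_{3m+l}=(M+m)^{7/2}A^m\hat H_{m,l}(A^T)^m. \tag{25}$$
By (11) and the choice of $\lambda_m$ and $\mu_m$, the definitions given by $(m,3)$ and by $(m+1,0)$ agree. By Proposition 1(i), (25) is an infinite unit run, with steps
$$s^{3m+l}=(M+m)A^m\hat s^{m,l}.$$

The matrix $(A^{-T})^m$ sends $(p,-1)$ to $(p+m\omega,-1)$, and $A^m$ sends $(1,z)$ to $(1,z+m\omega)$. So these matrices do not amplify the deviations of $e,p,\tau,z$ from the model. As $M\to\infty$, the pairs $(\lambda_m,\mu_m)$ tend to $(1,1)$ uniformly in $m$. Hence $(g^k,s^k)$ is an $(M,\eta)$-sequence for all large $M$. We fix such an $M\ge M_0$, large enough that also $f_0+r\|g^0\|<1+\varepsilon$; this is possible by (16)–(17).

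By Proposition 5(i), we may apply Proposition 2 to the data (15)–(16), with all $\theta_k=0$. We obtain $f\in\mathcal F_2$ such that
$$f(x^k+w)=f_k+\langle g^k,w\rangle,\qquad\nabla f(x^k+w)=g^k\qquad(\|w\|<r).$$
Start the method at $x^0+w$, with $\|w\|<r$, the initial matrix of (25), and unit stepsizes. By induction, its iterates are $x^k+w$ and its matrices are those of (25).

Item (i) follows from Proposition 5(ii), with $w'=w$, and Proposition 5(iii). Since $f_k\to1$ and $g^k\to0$, we get (ii) and the first part of (iii). A cluster point of the iterates would be a stationary point of $f$ with value $1$, which convexity excludes. This proves (iii).

For general $n$, regard $f$ as a function on $\mathbb R^n$ which does not depend on the last $n-2$ variables, and complete the initial matrix with an identity block. The first two coordinates evolve as before, and the others stay fixed. Call the completed matrix $H'$, and choose $L$ such that $LH'L^T$ is the matrix $H_0$ of the statement. By Proposition 1(i), the iterates for $f\circ L^{-1}\in\mathcal F_n$ are the images under $L$ of the previous ones. The functional values and the inner products in (4)–(5) are unchanged. ∎

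The example also has a consequence for problems to which Powell's theorem does apply.

**Corollary 1.** *Let $n$, $H_0$ and $\varepsilon$ be as in Theorem 1. There exist $x^0$ and constants $\Lambda,R$ with the following property. For every $K$ there is a convex $C^\infty$ function, with bounded level sets, with $\Lambda$-Lipschitz gradient and with a minimizer within distance $R$ of $x^0$, for which the first $K$ unit steps of (2)–(3) satisfy item (i) of Theorem 1 and leave an error larger than $1$ in the functional value.*

**Proof.** Take $f$ and $x^0\in U$ from Theorem 1, and a minimizer $x^*$ of $f$. Let $B$ be a ball which contains the balls of radius $2$ around $x^*,x^0,\dots,x^K$. Add to $f$ the convolution of $\frac12\operatorname{dist}(\cdot,B)^2$ with a mollifier supported in the unit ball. The added term is convex, nonnegative, coercive and $C^\infty$, and its gradient is $1$-Lipschitz. It vanishes near $x^*,x^0,\dots,x^K$, so it changes neither the first $K$ steps nor the optimality of $x^*$. ∎

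## 4 Failure with exact searches

For option (ii) the particular form of (3) plays no role. We say that a linesearch method is *conjugate* if its first direction is $d^0=-H_0g^0$ and, when its searches are exact, the following directions satisfy
$$\langle g^{k+1},d^{k+1}\rangle<0,\qquad\langle y^k,d^{k+1}\rangle=0 \tag{26}$$
as long as $g^{k+1}\ne0$.

This holds whenever $d^{k+1}=-H_{k+1}g^{k+1}$, with $H_{k+1}$ symmetric positive definite and $H_{k+1}y^k=s^k$, because then $\langle y^k,d^{k+1}\rangle=-\langle s^k,g^{k+1}\rangle=0$. Thus BFGS, DFP, their convex combinations, and limited memory BFGS with any positive memory are conjugate. So are, with $H_0=I$, the Hestenes–Stiefel and Polak–Ribière methods without restarts, which coincide under exact searches [13]. In the plane, (26) determines the direction up to a positive factor, so that all these methods visit the same points. This is well known; compare [8], [16].

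**Theorem 2.** *Let $H_0$ be a symmetric positive definite $2\times2$ matrix, and let $\varepsilon\in(0,1)$. There exist $f\in\mathcal F_2$ and a nonempty open set $U\subset\mathbb R^2$ such that every conjugate method with exact searches, started in $U$, generates an infinite sequence with the following properties.*

i) *The function $f$ has a unique minimizer on each search line. Every step satisfies (4) for all $\sigma\le3/4$, and (5) for all $\gamma\ge0$.*

ii) *$f(x^0)<1+\varepsilon$ and $f(x^k)$ decreases to $1$, whereas $\min f=0$.*

iii) *$\nabla f(x^k)\to0$ and $\|x^k\|\to\infty$.*

**Proof.** We look for an $(M,\eta_0)$-sequence such that
$$\langle g^{k+1},s^k\rangle=0,\qquad\langle y^k,s^{k+1}\rangle=0\qquad(k\ge0). \tag{27}$$
Take $\tau_k=\bar\tau_k$ and $z_k=p_{k+1}$, which gives the first identity. With $G_k=t_k^{-5/2}e_k$, the second one becomes
$$\frac{G_{k+1}}{G_k}=\frac{p_{k+2}-p_k}{p_{k+2}-p_{k+1}}. \tag{28}$$
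Let $p_{3m}=\bar p_{3m}$, $p_{3m+1}=\bar p_{3m+1}$ and $p_{3m+2}=m\omega-\xi_m$. Set $e_0=\bar e_0$, and define the remaining $e_k$ by (28). For $k=3m,\,3m+1,\,3m+2$ and $\xi=\xi_m$, the quotients (28) are
$$\frac{\xi}{\xi+\omega-1},\qquad\frac1{\xi+\omega},\qquad\frac{\xi+2\omega-1}{\omega-1}.$$
At $\xi=1$ they equal $\bar e_{k+1}/\bar e_k$. Their product $Q(\xi)$ satisfies
$$Q(1)=1,\qquad Q'(1)=1-\frac1{2\omega}-\frac1{1+\omega}>0 .$$
Hence, for large $M$, we can solve $Q(\xi_m)=(1+1/(M+m))^{-5/2}$, with $\sup_m|\xi_m-1|\to0$ as $M\to\infty$. Then $e_{3m}=\bar e_0$ for all $m$, and the other $e_k$ are uniformly close to $\bar e_k$. So we have an $(M,\eta_0)$-sequence satisfying (27) for all large $M$. As before, we also require $M\ge M_0$ and $f_0+r\|g^0\|<1+\varepsilon$.

Apply Proposition 2 to the data (15)–(16), with $\theta_0=0$ and, for $k\ge1$, with $\theta_k=\bar\theta_k$ and $q^k=s^{k-1}/\|s^{k-1}\|$. Given $w^0$ with $\|w^0\|<r$, define
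$$w^{k+1}=w^k-\langle q^{k+1},w^k\rangle q^{k+1},\qquad\tilde x^k=x^k+w^k .$$
Then $\|w^k\|<r$ for all $k$, and $\langle q^k,w^k\rangle=0$ for $k\ge1$. Since $\psi(0)=\psi'(0)=0$, (9) gives
$$f(\tilde x^k)=f_k+\langle g^k,w^k\rangle,\qquad\nabla f(\tilde x^k)=g^k .$$

The point $\tilde x^{k+1}$ lies on the line through $\tilde x^k$ with direction $s^k$. By (9) and (27), for small $|t|$,
$$f(\tilde x^{k+1}+tq^{k+1})=f(\tilde x^{k+1})+\theta_{k+1}\psi(t).$$
Thus $\tilde x^{k+1}$ is a strict local minimizer of $f$ on that line and, by convexity, its only minimizer there. Since $y^k\ne0$, (27) shows that any direction satisfying (26) at $\tilde x^{k+1}$ is a positive multiple of $s^{k+1}$.

By induction, exact searches along directions satisfying (26), started at $\tilde x^0$ in the direction $s^0$, generate $\{\tilde x^k\}$. Inequality (4) is Proposition 5(ii) with $w=w^k$ and $w'=w^{k+1}$, and (5) follows from (27). Items (ii) and (iii) follow as in Theorem 1.

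It remains to adjust the first direction. Since $\langle g^0,s^0\rangle<0$, there is a symmetric positive definite $H'$ with $H'g^0=-s^0$. Choose $L$ with $LH'L^T=H_0$, and replace $f$ by $f\circ L^{-1}$. This change of variables preserves (26), exact searches and (4)–(5), and the first direction becomes $Ls^0=-H_0L^{-T}g^0$, as required. ∎

## 5 Final remarks

**1.** On the objectives of Theorems 1 and 2, the gradient method with Armijo backtracking converges to a solution from every starting point, by [9, Theorem 1]. The same holds with safeguarded spectral stepsizes and a monotone search. So the failure is caused by the search directions. The usual indicators do not reveal it: in Theorem 1 every unit step is accepted and nearly exact, the matrices stay positive definite, and the gradient tends to zero. Yet the method removes less than a fraction $\varepsilon$ of the initial error.

**2.** The regularity in Theorem 1 cannot be raised from $C^\infty$ to real analytic. Let $f$ be convex and real analytic, with a minimizer. If the solution set contains a segment, it contains the whole line through it. So the solution set is a translate of a subspace $W$ and, by convexity, $f$ is invariant under translations along $W$. Write $f=\varphi\circ P$, with $P$ linear, onto, and with kernel $W$. Then $\varphi$ has a unique minimizer, and hence bounded level sets. By (2)–(3), the pairs $(Px^k,PH_kP^T)$ are those of the BFGS method for $\varphi$, and (4)–(5) are preserved. Since (4) remains valid when $\sigma$ is decreased, Powell's theorem gives convergence of $f(x^k)$ to the optimal value.

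**3.** For the gradient method with stepsize $1/\Lambda$, the error after $k$ steps is $O(\Lambda R^2/k)$, where $\Lambda$ is the Lipschitz constant of the gradient and $R$ is the initial distance to a solution. By Corollary 1, for the BFGS method under option (i), with $\sigma\le3/4$ and $n\geq 2$, no bound that tends to zero can depend only on $\Lambda$, $R$, $H_0$, $n$ and the linesearch constants. Some further information, such as the size of a level set, is indispensable.

**4.** In both theorems the objective is chosen after $H_0$. Theorem 1 concerns searches that accept an admissible unit step; it does not assert failure for every choice of Wolfe stepsizes. Nor does it cover variants which skip updates, restart, or keep the eigenvalues of $H_k$ in a fixed interval. Indeed, by (25), the eigenvalues of $H_k$ in the planar example grow like $k^{3/2}$ and $k^{11/2}$.
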